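# Memoryless Concurrent Learning in Source Search: A Conservation Law and Noise-Driven Convergence in the Small-Step Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning based dual control (CL-DCEE) steers a search agent with $N$ gradient estimators that share the same readings. This paper asks what brings the agent to the source when each estimator uses only the latest reading, and how many estimators are needed. We consider estimators that adapt the source position in a fixed radially symmetric plume model, in the limit of small steps with learning faster than motion. In this limit the exploration term vanishes, and the search is driven by the agent's isotropic control error, of intensity $\rho^2$.

When the model is correct, the estimation errors obey an exact conservation law. For high gain and a small target, it separates three cases. One estimator misses the target with high probability. Two reach it almost surely, but generically in infinite mean time. Three or more reach it in mean time of order $\rho^{-2}$.

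With at least three estimators and small $\rho$, an agent that misses the target during an initial transient then follows the steepest ascent line of the true field. This holds even if the wind and release rate are modelled wrongly, and we determine the limiting search time. Persistent excitation is not assumed.

## I. Introduction

A robot looking for an airborne release must decide where to measure next while the source is still uncertain. Infotaxis [1] and Entrotaxis [2] base this decision on the information in a Bayesian posterior. Dual control for exploration and exploitation [3] adds the aim of approaching the source. Li, Chen and Yang [4] replaced the posterior by a small ensemble of gradient estimators. Their algorithm, CL-DCEE, moves the agent down the gradient of a cost built from the mean and variance of the predicted concentrations. Related schemes have been developed for auto-optimisation [5], and multi-step, accelerated and cooperative variants are reviewed in [6].

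The convergence results in [4], [5] assume excitation or contraction along the trajectory that the algorithm generates. They do not decide whether the closed loop supplies it. The issue is sharpest when only one reading is stored, as in the simulations of [4]. The noise-free loss then has a Hessian of rank one at the true parameter, so the contraction condition of [4, Theorem 1] cannot hold uniformly near it. Those simulations also depend strongly on $N$, whereas the theorems place no condition on $N$.

We therefore ask: *what drives a memoryless ensemble to the source, and how many members does it need?* For radial models, a gradient step changes the range of an estimate from the agent but not its bearing. Bearings change only by parallax. Once all estimates agree on the range, parallax moves all bearings by one Möbius transformation, and the planner turns them into a repulsive Kuramoto system.

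Several ingredients are known. The Möbius structure of identical oscillators goes back to Watanabe and Strogatz [7] and is developed on spheres in [8]. The same structure governs bicycle tracks [9]. Repulsive coupling is related to the conformal barycentre [10] in [11], and its competition with common noise is studied in [12], [13]. Noise-induced drift along a manifold of equilibria is treated in general by Katzenberger [14]. Deliberately injected noise is the basis of stochastic source seeking [15]. To our knowledge, the connection with ensemble source estimation is new, as are the following results.

1. The small-step limit of the closed loop is derived for radial, position-only estimators under sensor and control noise (Theorem 1).
2. For a correct model, the limit has an exact conservation law, valid for every control (Theorem 2). Without control error, an agent with $N\ge3$ stops at an explicit distance from a small target (Theorem 3).
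3. For a correct model and explicit gain conditions, one, two and three estimators behave in three different ways (Theorem 4). Convergence for $N\ge2$ is global and needs no excitation hypothesis.
4. For $N\ge3$ and small control error, the search path and search time are identified, including for a plume with unmodelled wind (Theorem 5).

Section II states the model. Section III derives the limit and its conservation law, and Section IV analyses convergence. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

### A. Agent Modelling

Let $d\in\{2,3\}$. The source is at $s\in\mathbb R^d$, the agent is at $p$, and $r=\|p-s\|$. The search ends when $r\le a$, where $0<a<r_0=\|p_0-s\|$. The agent knows its position and moves by

$$p_{k+1}=p_k+u_k+\sqrt h\,\rho\,w_k. \tag{1}$$

Here $h$ is the step parameter, and $h\rho^2$ is the variance of the control error per coordinate and step.

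### B. Dispersion and Sensor Modelling

The readings are $z_k=Z(p_k)+v_k$. The main example of $Z$ is the isotropic plume of [1], [4],

$$\mathcal M(p)=\frac{c_0}{r}\exp\Big(-\frac r\zeta-\beta^{\mathsf T}(p-s)\Big),\qquad \|\beta\|\le \frac1\zeta, \tag{2}$$

or its value in decibels. The constant $c_0$ is proportional to the release rate, and $\beta$ to the wind velocity.

**Assumption 1.** The $w_k$ are i.i.d. and independent of the past, including $z_k$. They have mean zero and covariance $I$, and are bounded or Gaussian. The noise $v_k$ is a sum of two terms, either of which may be absent. One has mean zero given the past and $p_k$, and is bounded locally uniformly in $p_k\ne s$. The other is an independent centred Gaussian of fixed variance.

### C. Estimators and Objective Function

Estimator $i$ holds a position $s_{i,k}$ and predicts $z_{i,k}(p)=\phi(\|p-s_{i,k}\|)$, where the profile $\phi$ is fixed. Let $\bar z_k$ be the mean prediction, and let

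$$\mathcal P_k=\Big(\frac1N\sum_i(z_{i,k}-\bar z_k)^2\Big)\sum_i\|\nabla z_{i,k}\|^2$$

be the predicted variance. CL-DCEE with one stored reading is

$$s_{i,k}=s_{i,k-1}-\eta\,\nabla_x\big[\phi(\|p_k-x\|)-z_k\big]^2\Big|_{x=s_{i,k-1}}, \tag{3}$$

$$u_k=-h\delta\,\nabla_p\big[(\mathcal M_0-\bar z_k(p))^2+\mathcal P_k(p)\big]\Big|_{p=p_k}, \tag{4}$$

with learning rate $\eta$, gain $\delta>0$ and reference level $\mathcal M_0$. Define the *apparent range* $R$ and the speed profile $g$ by

$$R(p)=\phi^{-1}(Z(p)),\qquad g(y)=2\delta\,(\mathcal M_0-\phi(y))\,|\phi'(y)|.$$

The model is called *matched* if $R(p)=\|p-s\|$.

**Assumption 2.** The profile $\phi$ is smooth on $(0,\infty)$, with $\phi'<0$. The field $Z$ is smooth away from $s$ and takes values in the range of $\phi$. On $\{r\ge a\}$ we have $Z<\mathcal M_0$, and $R(p)$ and $g(R(p))$ grow at most linearly.

For large $\mathcal M_0$, this holds for (2) with $\phi(y)=\hat c\,e^{-y/\hat\zeta}/y$ and any constants $\hat c,\hat\zeta>0$. It also holds when both are expressed in decibels.

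Write $s_{i,k}=p_k+R_{i,k}\,\omega_{i,k}$, with range $R_{i,k}>0$ and unit bearing $\omega_{i,k}$. The true bearing is $\omega_0=(s-p)/r$.

**Assumption 3.** The initial estimates differ from $p_0$. Their $N$ bearings and the initial true bearing are distinct.

Independent initialisation from a density satisfies this almost surely, and we condition on the initial values. Assumptions 1–3 are in force throughout.

## III. Closed-Loop Dynamics of Concurrent Learning

### A. The Small-Step Limit

Put $P_i=I-\omega_i\omega_i^{\mathsf T}$ and $\bar\omega=\frac1N\sum_{i=1}^N\omega_i$. With $R=R(p)$ and a standard Brownian motion $W$, consider the Itô system

$$dp=g(R)\,\bar\omega\,dt+\rho\,dW,\qquad d\omega_i=-\frac1R P_i\,dp-\frac{(d-1)\rho^2}{2R^2}\,\omega_i\,dt. \tag{5}$$

It starts from $p_0$ and the initial bearings. Its estimates are $s_i=p+R\,\omega_i$. Let $T_a$ be the first time at which $r=a$. By Assumption 2, there is no explosion before $T_a$.

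**Theorem 1.** Let $\eta=h^\alpha$ with $0<\alpha<1$, and let $h\to0$. Fix a closed annulus $\mathcal A$ about $s$ with $p_0$ in its interior.

If $\rho>0$, the position and bearings generated by (1), (3), (4), indexed by $t=kh$ and stopped on leaving $\mathcal A$, converge in law to the stopped solution of (5). The exit time converges jointly. If $\rho=0$, they converge in probability, uniformly on compact intervals before the limiting exit time.

In both cases $R_{i,k}-R(p_k)\to0$ in probability up to the exit, uniformly for $kh$ in compact subsets of $(0,\infty)$.

*Proof:* Fix a horizon $T$. Set each Gaussian variable to zero when its norm exceeds $\log(1/h)$. This changes the first $T/h$ steps with probability $o(1)$, preserves means, and multiplies covariances by $1-o(1)$.

Let $J_0\subset(0,\infty)$ be a compact interval containing the initial ranges and the values of $R$ on a neighbourhood of $\mathcal A$. Let $J\subset(0,\infty)$ be a compact interval with $J_0$ in its interior. Let $n$ be the first step at which $p_k\notin\mathcal A$ or some $R_{i,k}\notin J$. Up to $n$, all increments are uniformly $o(1)$.

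*Ranges.* Put $\tilde R=\|s_{i,k}-p_{k+1}\|$. The update (3) is radial, and the mean value theorem gives

$$R_{i,k+1}=\tilde R-\eta\gamma\,\big(\tilde R-R(p_{k+1})\big)+2\eta\,\phi'(\tilde R)\,v_{k+1},$$

where $0<c\le\gamma\le C$ and $\gamma$ does not depend on $v_{k+1}$.

Let $x_k$ denote either $|R_{i,k}-R(p_k)|$ or $\operatorname{dist}(R_{i,k},J_0)$. The agent's move perturbs the argument of $x_k$ by a term with conditional mean $O(h)$ and $j$th absolute moment $O(h^{j/2})$. The deterministic part of the update multiplies the distance by at most $1-c\eta$. The sensor adds a centred term with $j$th absolute moment $O(\eta^j)$. For an integer $m\ge2$ and $k<n$, Taylor's formula and Young's inequality give

$$
\begin{aligned}
\mathbb E[x_{k+1}^{2m}\mid\mathcal F_k]&\le(1-c\eta)x_k^{2m}+C(h+\eta^2)x_k^{2m-2}+C(h+\eta^2)^m\\
&\le(1-c\eta/2)\,x_k^{2m}+C'\eta\,(\eta+h/\eta)^m.
\end{aligned}
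$$

Hence

$$\mathbb E[x_k^{2m};\,k\le n]\le e^{-c\eta k/2}x_0^{2m}+C''(\eta+h/\eta)^m.$$

Choose $m$ so that the last term is $o(h)$, and take a union bound over the steps. The first choice of $x_k$ proves the assertion about ranges. The second has $x_0=0$, and shows that a range leaves $J$ by step $\min(n,T/h)$ with probability $o(1)$.

*Position and bearings.* Put $\varepsilon_k=\max_i|R_{i,k}-R(p_k)|$. The predictions at $p_k$ differ by $O(\varepsilon_k)$, so $\nabla\mathcal P_k(p_k)=O(\varepsilon_k)$. Therefore

$$u_k=h\,g(R(p_k))\,\bar\omega_k+O(h\varepsilon_k).$$

Since (3) preserves bearings, with $x=(p_{k+1}-p_k)/R_{i,k}$ the next bearing is

$$\frac{\omega_i-x}{\|\omega_i-x\|}=\omega_i-P_ix-(x^{\mathsf T}\omega_i)P_ix-\tfrac12\|P_ix\|^2\omega_i+O(\|x\|^3).$$

The third term has conditional mean $o(h)$, by isotropy of the covariance. Thus the conditional means and covariances of all increments equal $h$ times those prescribed by (5), up to $O(h\varepsilon_k)+o(h)$. These errors sum to $o(1)$ in probability.

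We use the following form of [16, Theorem 7.4.1]. Suppose the increments vanish uniformly, and their summed conditional means and covariances differ by $o(1)$ from the integrated drift and diffusion matrix of a Lipschitz stochastic equation, uniformly in probability. Then the processes converge in law to its solution with the same initial point. To apply this, cut off the coefficients of (5) outside a neighbourhood of the stopped state space, and continue after $n$ by the Euler scheme. For $\rho>0$ the position has nondegenerate noise, so the exit time is almost surely a continuous functional of the limit path. ∎

*Remark 1.* The exploration term $\mathcal P_k$ leaves no trace in (5). The estimators agree on the concentration at the agent, however much they disagree about the source. The sensor noise and the exponent $\alpha$ also disappear.

### B. A Conservation Law

From now on we study (5). Define, with initial values zero,

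$$d\tau=\frac{\rho^2}{R^2}\,dt,\qquad d\sigma=\frac{g(R)}R\,dt,\qquad dB=\frac\rho R\,dW,\qquad dX=\frac{dp}R=\bar\omega\,d\sigma+dB.$$

The quadratic variation of $B$ is $\tau I$. For $\rho>0$ we have $d\sigma=K\,d\tau$, where $K=Rg(R)/\rho^2$. In Stratonovich form, the bearings satisfy

$$d\omega_i=-P_i\circ dX.$$

This is the repulsive Kuramoto model on the sphere, with common noise.

Let $D_{ij}=\|\omega_i-\omega_j\|$. Since $D_{ij}^2=2-2\omega_i^{\mathsf T}\omega_j$, we obtain $dD_{ij}^2=D_{ij}^2(\omega_i+\omega_j)^{\mathsf T}\circ dX$. Distinct bearings therefore stay distinct. Using $\operatorname{tr}P_i=d-1$ to return to Itô form,

$$d\log D_{ij}=\tfrac12(\omega_i+\omega_j)^{\mathsf T}dX-\tfrac{d-1}2\,d\tau. \tag{6}$$

For $N\ge2$, let $V\ge0$ be the average of $-\log(D_{ij}/2)$ over $1\le i<j\le N$. Then

$$dV=-\|\bar\omega\|^2d\sigma+\tfrac{d-1}2\,d\tau-\bar\omega^{\mathsf T}dB. \tag{7}$$

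With $A=\frac1N\sum_{i=1}^NP_i$, we also have

$$d\bar\omega=-A\,dX-\tfrac{d-1}2\,\bar\omega\,d\tau. \tag{8}$$

Sublevel sets of $V$ are compact sets of configurations of distinct bearings. For $N\ge3$, the matrix $A$ is uniformly positive definite on each of them, because a line through the origin contains only two unit vectors.

**Theorem 2.** Let the model be matched, let $N\ge2$, and put $\ell_i=\|s_i-s\|$. For $i\ne j$ and up to time $T_a$,

$$\frac{\ell_i\,\ell_j}{\|s_i-s_j\|}=Q_{ij}\,e^{-\tau/2}, \tag{9}$$

where $Q_{ij}>0$ is the initial value of the left side. With $Q=\max Q_{ij}$, at each time all but at most one of the estimators satisfy

$$\ell_i\le2Q\,e^{-\tau/2}. \tag{10}$$

Both statements remain true if $g(R)\bar\omega$ in (5) is replaced by any locally bounded adapted control.

*Proof:* When $R=r$, Itô's formula shows that $\omega_0$ satisfies the same equation as the other bearings. Thus (6) also holds with index $0$. Moreover,

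$$d\log r=-\omega_0^{\mathsf T}dX+\tfrac{d-2}2\,d\tau. \tag{11}$$

Since $\ell_i=rD_{0i}$ and $\|s_i-s_j\|=rD_{ij}$, the left side of (9) equals $rD_{0i}D_{0j}/D_{ij}$. In the differential of its logarithm the $dX$ terms cancel, leaving $-d\tau/2$. The triangle inequality shows that the left side of (9) is at least $\frac12\min(\ell_i,\ell_j)$, which gives (10). The form of the control was not used. ∎

*Remark 2.* The quantity in (9) decreases only through the control error. For $\rho=0$ it is constant, so the disagreement between two estimators is proportional to the *product* of their errors. Ensemble spread can therefore greatly understate the error.

Some pair of estimators has $D_{ij}\ge2e^{-V}$, and $D_{0i}D_{0j}\le4$. Hence (9) also gives

$$r\ge\tfrac12\big(\min Q_{ij}\big)\,e^{-V-\tau/2}. \tag{12}$$

## IV. Convergence Analysis

### A. Search Without Control Error

For $\|b\|<1$, define the Möbius map of the unit sphere

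$$M_b(\omega)=\frac{(1-\|b\|^2)(\omega-b)}{\|\omega-b\|^2}-b.$$

For $N\ge3$, the *conformal barycentre* of the initial bearings is the unique $b$ with $\sum_{i=1}^NM_b(\omega_i(0))=0$ [10].

**Theorem 3.** Let $\rho=0$ and $N\ge3$. In the clock $\sigma$, the bearings of the estimators evolve independently of the field, and $\Lambda=\int_0^\infty\|\bar\omega\|\,d\sigma$ is finite. Unless it hits the target, the agent travels a path of finite length and converges to a point $p_\infty$.

If the model is matched and $a<r_0e^{-\Lambda}$, then $T_a=\infty$ and

$$r_\infty:=\|p_\infty-s\|=r_0\,\frac{\|\omega_0(0)-b\|^2}{1-\|b\|^2}. \tag{13}$$

*Proof:* The bearings solve the autonomous equation $d\omega_i/d\sigma=-P_i\bar\omega$. By (7), $V$ does not increase, so $A\succeq cI$ for some $c>0$. By (8), $\|\bar\omega\|\le e^{-c\sigma}$.

We have $dp/d\sigma=R(p)\bar\omega$, with $R$ of at most linear growth. Grönwall's inequality shows that the path is bounded and has finite length. If $T_a=\infty$, then $g(R)/R$ is bounded below along it, so $\sigma\to\infty$. In the matched case, (11) gives $r\ge r_0e^{-\Lambda}$.

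The vector fields $\omega\mapsto(I-\omega\omega^{\mathsf T})x$ are infinitesimal Möbius transformations, and every orientation-preserving Möbius map of the sphere is a rotation composed with some $M_b$ [8]. Since $\bar\omega$ is integrable, the bearing flow converges to such a map. Since $\bar\omega\to0$, its parameter $b$ is the conformal barycentre. Finally,

$$\|M_b(\omega)-M_b(\omega')\|=\frac{(1-\|b\|^2)\,\|\omega-\omega'\|}{\|\omega-b\|\,\|\omega'-b\|}.$$

So $D_{0i}D_{0j}/D_{ij}$ is multiplied in the limit by $(1-\|b\|^2)/\|\omega_0(0)-b\|^2$. Its product with $r$ is constant by (9), which proves (13). ∎

### B. The Number of Estimators

For $\rho>0$, define the dimensionless gain

$$\kappa=\rho^{-2}\inf_{y\ge a}y\,g(y).$$

**Theorem 4.** Let the model be matched and $\rho>0$. There is $a_*>0$, depending only on $r_0$ and the initial bearings, such that the following hold.

1. If $N=1$ and $\kappa>d/2$, then
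$$\mathbb P(T_a<\infty)\le\Big(\frac{4a}{r_0D_{01}(0)^2}\Big)^{2\kappa-d}.$$
2. If $N\ge2$ and $\kappa>(d-2)/2$, then $T_a<\infty$ almost surely.
3. If $N=2$, $\kappa\ge3/2$, $D_{01}(0)\ne D_{02}(0)$ and $a<a_*$, then $\mathbb ET_a=\infty$.
4. If $N\ge3$ and $\kappa\ge\kappa_0>\frac{dN}{2(N-2)}$, then $\mathbb ET_a\le C\rho^{-2}$, where $C$ depends only on $d,N,\kappa_0,r_0$ and $Q$.
5. If $N\ge2$ and $a<a_*$, then $\mathbb P(T_a\ge a_*^2\rho^{-2})\ge3/4$, whatever the gain.

*Proof:* Drifts are stated per unit of $\tau$. Before $T_a$ we have $K\ge\kappa$.

*Part 1.* Put $Y=rD_{01}^2/4\le r$. By (6) and (11),

$$d\log Y=(K-d/2)\,d\tau+\omega_1^{\mathsf T}dB.$$

Hence $Y^{-(2\kappa-d)}$ is a positive supermartingale up to $T_a$. The maximal inequality gives the bound.

*Part 2.* We use an elementary pathwise fact. Suppose a continuous semimartingale $Y$, with martingale part $M$, has nonpositive drift whenever $Y>L$. By considering its last visit to $(-\infty,L]$, we obtain

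$$Y(t)\le\max(Y(0),L)+2\sup_{t'\le t}|M(t')|. \tag{14}$$

Every martingale in this part has quadratic variation at most a constant times $\tau$. Its running supremum is therefore bounded if $\tau(\infty)<\infty$, and is $o(\tau)$ otherwise.

Work on the event $T_a=\infty$, and put $Y_i=\log\ell_i+\tau/2$. By (6) and (11),

$$dY_i=\tfrac12(\omega_i-\omega_0)^{\mathsf T}dX.$$

Its drift is

$$\frac K{4Nr^2}\Big[\ell_i^2+\sum_{j\ne i}\big(\ell_j^2-\|s_i-s_j\|^2\big)\Big].$$

If $Y_i>\log(8Q)$, then (10) gives $\ell_j\le\ell_i/4$ for all $j\ne i$. Each term of the sum is then at most $\ell_j^2-(\ell_i-\ell_j)^2\le-\ell_i^2/2$. For $N\ge3$ the drift is thus nonpositive, and (14) applies.

For $N=2$, the difference $Y_1-Y_2$ is a local martingale, because $(\omega_1-\omega_2)^{\mathsf T}\bar\omega=0$. Also $\min(Y_1,Y_2)\le\log(2Q)$.

In both cases, all $\ell_i$ are bounded if $\tau(\infty)<\infty$, and all tend to zero if $\tau(\infty)=\infty$. By (11), the drift of $\log r$ is

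$$\frac{d-2}2-K\Big(1-\frac{1}{2Nr^2}\sum_i\ell_i^2\Big). \tag{15}$$

If $\tau(\infty)=\infty$, this is eventually below a negative constant. Then $r\to0$, contradicting $r>a$. If $\tau(\infty)<\infty$, it is negative whenever $r$ exceeds some random level. Then $r$ is bounded by (14), which forces $\tau(\infty)=\rho^2\int_0^\infty r^{-2}dt=\infty$. Both cases are impossible.

*Part 3.* Put $\xi=\log(\ell_1/\ell_2)$, $D=D_{12}$ and $m=\|\bar\omega\|^2=1-D^2/4$. Then

$$d\xi=\tfrac12(\omega_1-\omega_2)^{\mathsf T}dB,\qquad \frac{dD}D=\Big[\big(K+\tfrac12\big)m-\tfrac{d-1}2\Big]d\tau+\bar\omega^{\mathsf T}dB.$$

The two martingale parts are orthogonal, and $d[\xi]=(1-m)\,d\tau$. Define

$$G=e^{-\tau}D\sinh^2\xi,\qquad H=e^{-\tau}\cosh2\xi\ \ge\ G.$$

Since $\frac12(\sinh^2\xi)''\ge2\sinh^2\xi$, the drift of $G$ is at least

$$G\Big[\tfrac{3-d}2+\big(K-\tfrac32\big)m\Big]\ge0.$$

So $G$ is a local submartingale. By (9) and $\ell_1+\ell_2\le4r$,

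$$2|\sinh\xi|=\frac{|\ell_1-\ell_2|(\ell_1+\ell_2)}{\ell_1\ell_2}\le\frac{4r\,e^{\tau/2}}Q.$$

Thus $G\le8r^2/Q^2$ and $H\le e^{-\tau}+8r^2/Q^2$.

Suppose $\mathbb ET_a<\infty$. Since $r^2d\tau=\rho^2dt$, the number $\mathcal I=\mathbb E\int_0^{T_a}H\,d\tau$ is finite. The drift of $H$ is at most $H$, and $d[H]\le4H^2d\tau$. Let $H^*$ be the supremum of $H$ up to $T_a$. After localisation, the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give

$$\mathbb EH^*\le H(0)+\mathcal I+C\sqrt{\mathcal I\,\mathbb EH^*}.$$

This bound is uniform in the localisation, so $H^*$ is integrable. It dominates $G$, and optional stopping yields

$$0<G(0)\le\mathbb E\,G(T_a)\le8a^2/Q^2.$$

This is a contradiction when $a<Q\sqrt{G(0)/8}$.

*Part 4.* Put $Y=r^2e^\tau$. Then

$$dY=Y\big(1+d-2K\omega_0^{\mathsf T}\bar\omega\big)d\tau-2Y\omega_0^{\mathsf T}dB.$$

If $Y\ge L$, then by (10) all but one of the $D_{0i}^2$ are at most $4Q^2/L$. Hence $\omega_0^{\mathsf T}\bar\omega\ge1-2/N-2Q^2/L$. Choose $L$ so large that

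$$\epsilon:=2\kappa_0\big(1-2/N-2Q^2/L\big)-d>0.$$

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,L]$ and $\chi(y)=y$ for $y\ge2L$. Put $F=e^{-\tau}\chi(Y)\ge0$.

Where $Y\ge2L$, the drift of $F$ is at most $-\epsilon r^2$. Where $Y\le2L$, the term containing $K$ is nonpositive, so the drift is at most $Ce^{-\tau}$; there we also have $r^2\le2Le^{-\tau}$. The drift is therefore everywhere at most $-\epsilon r^2+C'e^{-\tau}$. Localising and integrating gives

$$\epsilon\rho^2\,\mathbb ET_a\le\chi(r_0^2)+C'.$$

*Part 5.* By Doob's inequality, with probability at least $3/4$ the martingale in (7) stays in $[-2,2]$ while $\tau\le1$. On this event, $V\le V(0)+3$ during that period. By (12),

$$r\ge a_1:=\tfrac12\big(\min Q_{ij}\big)\,e^{-V(0)-7/2}.$$

If $a<a_1$, the target cannot be reached before $\tau=1$, and this takes time at least $a_1^2/\rho^2$. Take $a_*=a_1$, reduced to the threshold in Part 3 if that is positive and smaller. ∎

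*Remark 3.* For the plume in decibels, $y\,g(y)$ is increasing on $[a,\infty)$, so $\kappa=a\,g(a)/\rho^2$. All the gain conditions hold once $\kappa>3d/2$. On the linear scale $\kappa=0$, so Parts 1–4 do not apply, but Theorem 5 below does.

*Remark 4.* For $d=3$, the constant $1/2$ in Part 2 cannot be lowered. If $K\le\kappa'<1/2$ everywhere, then (11) makes $r^{-(1-2\kappa')}$ a supermartingale. Hence $\mathbb P(T_a<\infty)<1$ for every $N$.

### C. Search Path and Search Time

The next result does not require a matched model.

**Theorem 5.** Let $N\ge3$. Suppose the path of Theorem 3 and its limit $p_\infty$ lie in $\{r>a\}$. Let $\bar p$ solve

$$\frac{d\bar p}{d\theta}=-\frac12\nabla\log R(\bar p),\qquad \bar p(0)=p_\infty, \tag{16}$$

and suppose it first meets $\{r=a\}$ at a finite time $\theta_a$, transversally. Let $\rho\to0$ with all other parameters fixed. Then, in probability, $p(\theta/\rho^2)\to\bar p(\theta)$ uniformly on compact subsets of $(0,\theta_a)$, and $\rho^2T_a\to\theta_a$.

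The hypothesis on (16) always holds for the plume (2), on either scale. It also holds for every matched model, and then

$$\rho^2T_a\ \longrightarrow\ r_0^2\,\frac{\|\omega_0(0)-b\|^4}{(1-\|b\|^2)^2}-a^2. \tag{17}$$

*Proof:* *Localisation.* On bounded time intervals, (5) converges in probability to its noise-free solution. We can therefore choose $t_\rho\to\infty$ with $\rho^2t_\rho\to0$ such that $\mathbb P(T_a\le t_\rho)\to0$ and the state at $t_\rho$ tends in probability to the noise-free limit state. Restart all clocks at $t_\rho$. Then $p(0)\to p_\infty$ and $\bar\omega(0)\to0$.

Put $\theta=\rho^2t$, and fix a horizon slightly beyond $\theta_a$. Since $Z<\mathcal M_0$ also slightly inside the target, there is a compact annulus on which $g(R)>0$ and whose interior contains $\bar p$ up to that horizon. Stop the process at the horizon, on leaving this annulus, or when $V$ reaches a level $V_*$.

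On the stopped interval $\tau$ is bounded, $K$ is of order $\rho^{-2}$, and $A\succeq cI$. By (7), the probability of reaching $V_*$ is small for large $V_*$, uniformly in small $\rho$. Write $\simeq$ between differentials whose integrals differ by a process tending to zero uniformly in probability.

*The mean bearing is small.* Apply Itô's formula to (8). For $j=2,4$, the drift of $\|\bar\omega\|^j$ is at most

$$-cK\|\bar\omega\|^j+C\|\bar\omega\|^{j-2}.$$

The case $j=2$ gives $\mathbb E\int K\|\bar\omega\|^2d\tau\le C$, so $\mathbb E\int\|\bar\omega\|^2d\tau\to0$. The case $j=4$ then gives $\mathbb E\int K\|\bar\omega\|^4d\tau\to0$. With Doob's inequality, it also gives $\sup\|\bar\omega\|\to0$ in probability. By Cauchy–Schwarz, $\mathbb E\int K\|\bar\omega\|^3d\tau\to0$. Consequently,

$$O(\|\bar\omega\|)\,d\tau\simeq0,\qquad O(\|\bar\omega\|)\,dB\simeq0,\qquad O(K\|\bar\omega\|^3)\,d\tau\simeq0. \tag{18}$$

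*Averaging.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Define vector fields $L_j$ on the state space by $L_jp=R\,\mathbf e_j$ and $L_j\omega_i=-P_i\mathbf e_j$. Every smooth function $f$ of the state satisfies

$$df=\sum_j(L_jf)\,dX_j+O(1)\,d\tau.$$

Given a smooth symmetric matrix function $\Gamma$, let $\Psi$ solve $A\Psi+\Psi A=\Gamma$. It is smooth and symmetric. By (8) and (18),

$$0\simeq d(\bar\omega^{\mathsf T}\Psi\bar\omega)\simeq\big[-K\bar\omega^{\mathsf T}\Gamma\bar\omega+\operatorname{tr}(A\Psi A)\big]d\tau.$$

Since $\operatorname{tr}(A\Psi A)=\frac12\operatorname{tr}(\Gamma A)$, we conclude that for every smooth $f$,

$$f\,K\,\bar\omega\bar\omega^{\mathsf T}d\tau\simeq\tfrac12f\,A\,d\tau. \tag{19}$$

*The slow drift.* Put $S=RA^{-1}$. The $dX$ terms in $dp+S\,d\bar\omega$ cancel. The product rule, (18) and (19) give

$$
\begin{aligned}
dp\simeq d(p+S\bar\omega)&\simeq\sum_j(L_jS)\big(K\bar\omega\bar\omega^{\mathsf T}-A\big)\mathbf e_j\,d\tau\\
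&\simeq-\tfrac12\sum_j(L_jS)A\,\mathbf e_j\,d\tau.
\end{aligned}
$$

Differentiating $SA=RI$ gives $(L_jS)A=R(\partial_jR)I-S\,L_jA$. From

$$L_jP_i=P_i\mathbf e_j\omega_i^{\mathsf T}+\omega_i\mathbf e_j^{\mathsf T}P_i$$

we obtain $\sum_j(L_jA)\mathbf e_j=(d-1)\bar\omega$, whose contribution is negligible by (18). Therefore

$$dp\simeq-\tfrac12R\,\nabla R\,d\tau=-\tfrac12\nabla\log R\,d\theta.$$

Grönwall's inequality gives convergence to $\bar p$ on the stopped interval. In particular, the probability of stopping at the edge of the annulus tends to zero. Letting $V_*\to\infty$ removes the remaining localisation. Transversality gives $\rho^2T_a\to\theta_a$.

*Special cases.* The vector $-\nabla\log R$ is a positive multiple of $\nabla Z$. For (2), the radial derivative of $\log\mathcal M$ is at most $-1/r$. So $r$ decreases along (16), at a rate bounded away from zero on compact annuli. In the matched case, (16) is radial and $dr^2/d\theta=-1$. Formula (13) applies, since its proof requires only that the noise-free path avoid the target. This proves (17). ∎

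*Remark 5.* Let $n_a$ be the number of steps taken by the discrete algorithm to reach the target. Under the hypotheses of Theorems 1 and 5, for every $\epsilon>0$,

$$\lim_{\rho\to0}\ \limsup_{h\to0}\ \mathbb P\big(|h\rho^2n_a-\theta_a|>\epsilon\big)=0.$$

The number of steps is thus inversely proportional to the variance of the control error. The limit (17) depends on neither $\delta$, $\mathcal M_0$ nor $\phi$. It depends on the ensemble only through $b$, so estimators beyond the third matter only by moving that point.

*Remark 6.* The planner uses only model gradients, yet the slow path (16) is the steepest ascent line of the *true* field. The ensemble turns the control error into stochastic extremum seeking. This does not contradict the geometric rate in [4, Theorem 2], whose step-size condition excludes small planner steps.

## V. Worked Example

Consider a matched planar search with $p_0=(0,0)$, $s=(0,30)$ and $a=1$. Three estimators start at bearings $0^\circ$ and $\pm60^\circ$, at arbitrary ranges. For $b=(1/2,0)$, the map $M_b$ sends these bearings to $0^\circ$ and $\pm120^\circ$, so $b$ is their conformal barycentre. By (13),

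$$r_\infty=30\cdot\frac{5/4}{3/4}=50.$$

Without control error, the agent moves along the horizontal axis by symmetry and comes to rest at $(40,0)$. It is then farther from the source than at the start, although every estimator predicts the local concentration exactly and the predicted variance is zero.

With a small control error, the agent first goes to the same point. It then drifts along the straight line to the source and arrives at time $(2499+o(1))\rho^{-2}$ in probability.

## VI. Conclusion

For radial, position-only estimators, the small-step limit of memoryless CL-DCEE is a repulsive Kuramoto system whose long-term progress comes from the control error. With a matched model, high gain and a small target, two estimators are needed and suffice for almost sure arrival. Three are generically needed, and suffice, for a finite mean search time. With at least three estimators and small control error, the search also succeeds with high probability in a plume whose wind and release rate are modelled wrongly.

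The analysis does not cover estimators that adapt the release rate or include wind in their own model, since their ranges need not agree. Nor does it cover longer memories, or the finite normalised steps used in the simulations of [4]. Whether the same thresholds hold in those settings remains open.

## References

[1] M. Vergassola, E. Villermaux, and B. I. Shraiman, "'Infotaxis' as a strategy for searching without gradients," *Nature*, vol. 445, pp. 406–409, 2007.

[2] M. Hutchinson, H. Oh, and W.-H. Chen, "Entrotaxis as a strategy for autonomous search and source reconstruction in turbulent conditions," *Information Fusion*, vol. 42, pp. 179–189, 2018.

[3] W.-H. Chen, C. Rhodes, and C. Liu, "Dual control for exploitation and exploration (DCEE) in autonomous search," *Automatica*, vol. 133, 109851, 2021.

[4] Z. Li, W.-H. Chen, and J. Yang, "Concurrent active learning in autonomous airborne source search: Dual control for exploration and exploitation," arXiv:2108.08062.

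[5] Z. Li, W.-H. Chen, J. Yang, and Y. Yan, "Dual control of exploration and exploitation for auto-optimization control with active learning," *IEEE Transactions on Automation Science and Engineering*, 2025.

[6] S. Dong, H. Yang, Q. Liu, and W.-H. Chen, "Real-time auto-optimization in unknown environments via structure-exploiting dual control for exploration and exploitation," arXiv:2605.22431.

[7] S. Watanabe and S. H. Strogatz, "Constants of motion for superconducting Josephson arrays," *Physica D*, vol. 74, pp. 197–253, 1994.

[8] M. Lipton, R. Mirollo, and S. H. Strogatz, "The Kuramoto model on a sphere: Explaining its low-dimensional dynamics with group theory and hyperbolic geometry," arXiv:1907.07150.

[9] M. Levi and S. Tabachnikov, "On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture, and oscillation of unicycle tracks," *Experimental Mathematics*, vol. 18, pp. 173–186, 2009.

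[10] A. Douady and C. J. Earle, "Conformally natural extension of homeomorphisms of the circle," *Acta Mathematica*, vol. 157, pp. 23–48, 1986.

[11] C. Ciobotaru, L. Hoessly, C. Mazza, and X. Richard, "Mean field repulsive Kuramoto models: Phase locking and spatial signs," arXiv:1803.02647.

[12] A. V. Pimenova, D. S. Goldobin, M. Rosenblum, and A. Pikovsky, "Interplay of coupling and common noise at the transition to synchrony in oscillator populations," arXiv:1607.06383.

[13] C. C. Gong, C. Zheng, R. Toenjes, and A. Pikovsky, "Repulsively coupled Kuramoto–Sakaguchi phase oscillators ensemble subject to common noise," arXiv:1812.05883.

[14] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Annals of Probability*, vol. 19, pp. 1587–1628, 1991.

[15] S.-J. Liu and M. Krstic, "Stochastic source seeking for nonholonomic unicycle," *Automatica*, vol. 46, pp. 1443–1453, 2010.

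[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
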